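# Two-Sided Berry–Esseen Bounds for the Nearest Neighbor Kernel Density Estimator in Left-Truncated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Zamini, Fakoor and Sarmad showed that the $k$-nearest neighbor kernel density estimator built on the Lynden-Bell estimator is asymptotically normal with a truncation-free variance. We bound the error of this approximation from above and from below. The lifetime distribution $F$ is continuous, and the truncation distribution $G$ may be any distribution whose support starts no later than that of $F$. The density is positive and continuous at the point $y$ of estimation, $G$ is continuous at $y$, the kernel has compact support and bounded variation, $k\to\infty$ and $k/n\to0$. When the estimator is centered at the smoothed density, the truncation-free normal limit holds if and only if

$$\rho_n=\int_{-\infty}^{y}\min\Big\{\sqrt k,\ \frac{k}{nG}\Big\}\,dF\to0 .$$

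For nonnegative kernels, the Kolmogorov distance to this limit is of order $k^{-1/2}+\min(1,\rho_n)$, up to an additive term consisting of $k/n$ and the local oscillations of the density and of $G$. If $\rho_n\to\infty$, no estimator attains the rate $k^{-1/2}$ uniformly near $F$.

**Keywords:** Asymptotic normality; Berry–Esseen bound; Left-truncation; Nearest neighbor.

## Introduction

Let a lifetime $Y$ and a truncation time $T$ be independent, with distribution functions (d.f.) $F$ and $G$. A pair is recorded only when $Y\ge T$, an event of probability $\beta>0$. The data $(Y_i,T_i)$, $1\le i\le n$, are i.i.d. from the conditional law of $(Y,T)$ given this event. Write $\bar F=1-F$, and let $a_F$ and $a_G$ be the left endpoints of the two supports. An observed lifetime has d.f. $F^*(u)=\beta^{-1}\int_{-\infty}^uG\,dF$. The number at risk at time $u$ and its mean are

$$Q(u)=\sum_{i=1}^nI(T_i\le u\le Y_i),\qquad q(u)=n\beta^{-1}G(u)\bar F(u).$$

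The estimator $F_n$ of Lynden-Bell [9] is given by

$$\bar F_n(u)=\prod_{i:Y_i\le u}\Big(1-\frac1{Q(Y_i)}\Big).$$

Woodroofe [17], Keiding and Gill [8] and Stute and Wang [14] developed its root-$n$ theory under the condition

$$\int\frac{dF}{G}<\infty. \tag{1}$$

This condition is automatic when $a_G<a_F$. It fails in simple cases, such as an exponential lifetime with a truncation time that is uniform on $[0,1]$.

For complete data, the asymptotic normality of nearest neighbor kernel estimators goes back to Moore and Yackel [12]. Mack and Rosenblatt [10] found that $k$ of order $n^{4/5}$ is optimal in mean square. Biau et al. [5] proved a central limit theorem for a weighted version. Berlinet and Servien [4] characterized the existence of a limit law for the classical estimator through the local regularity of the density. Mielniczuk [11] obtained a censoring-free variance under right censoring.

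Under left truncation, Zhou [19] gave asymptotic representations for kernel estimators with nonrandom bandwidth. For such bandwidths Asghari et al. [2] proved a Berry–Esseen type bound with a rate close to $n^{-1/6}$, up to logarithms. Weißbach et al. [16] proved uniform consistency of a nearest neighbor hazard estimator.

The closest work is that of Zamini, Fakoor and Sarmad [18], who estimate the density $f$ of $F$ by

$$f_n(y)=\frac1{R_n(y)}\int K\Big(\frac{y-u}{R_n(y)}\Big)\,dF_n(u).$$

Here $R_n(y)$ is the distance from $y$ to its $k$th nearest neighbor among the $Y_i$, and $k=k(n)$. Their Theorem 3 gives $\sqrt k\,(f_n(y)-f(y))\xrightarrow{D}N(0,\sigma^2)$, where

$$\sigma=\tau f(y),\qquad \tau^2=2\int K^2 .$$

They assume that $a_G<a_F$, that $G$ has a locally continuous density and that $K$ is unimodal. Their proof discards a term of order $k/n$, so it covers $k=o(n^{2/3})$. No rate of convergence is given.

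We remove these restrictions and do not assume (1). We obtain a necessary and sufficient condition for the truncation-free limit, together with upper and lower bounds on the rate. These bounds match up to an additive term, a form familiar for sums of independent variables from Hall [6].

### Assumptions

The point $y$ is fixed throughout.

**A1:** $F$ is continuous, and $G$ is any d.f. with $a_G\le a_F$.

**A2:** $F$ has a density $f$ near $y$, both $f$ and $G$ are continuous at $y$, and $f(y)>0$.

**A3:** $K$ has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

**A4:** $k\to\infty$ and $k/n\to0$.

These assumptions imply that $0<F(y)<1$, that $G(y)>0$, and that $G>0$ $F$-almost everywhere.

We write $x_n\lesssim x_n'$ or $x_n=O(x_n')$ if $|x_n|\le cx_n'$ for all large $n$, and $x_n\asymp x_n'$ if this holds in both directions. The constant $c$ is nonrandom. It may depend on $F,G,K,y$ and the sequence $k(\cdot)$.

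The next section states the results, and the one after it evaluates them in particular models. All proofs are in the Appendix.

## Results

### 1.1. Rate of normal approximation

For large $n$, define $h=h_n$ by $F^*(y+h)-F^*(y-h)=k/n$, so that $h\sim\beta k/\{2nf(y)G(y)\}$. Put

$$\mu(r)=\int K(t)f(y-rt)\,dt,\qquad \mu_n=\mu(h).$$

With $\Phi$ the standard normal d.f., the quantity to be bounded is

$$\Delta_n=\sup_x\Big|\mathrm P\Big(\frac{\sqrt k\,(f_n(y)-\mu_n)}{\sigma}\le x\Big)-\Phi(x)\Big|.$$

The behavior of the model near $y$ enters through

$$\omega_n=\sup_{|u-y|\le2h}|f(u)-f(y)|+G(y+2h)-G(y-2h),\qquad \eta_n=\frac kn+\omega_n .$$

Under A1–A4 we have $\eta_n\to0$. The behavior to the left of $y$ enters through

$$\rho_n=\int_{-\infty}^y\min\Big\{\sqrt k,\ \frac{k}{nG(u)}\Big\}\,dF(u).$$

**Theorem 1.** *Let A1–A4 hold.*

*(i) We have*

$$\Delta_n\lesssim k^{-1/2}+\min(1,\rho_n)+\eta_n,\qquad \min(1,\rho_n)\lesssim\Delta_n+k^{-1/2}+\eta_n .$$

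*(ii) If also $2\int K^3+3\int K^2\ne0$, in particular if $K\ge0$, then*

$$\Delta_n+\eta_n\ \asymp\ k^{-1/2}+\min(1,\rho_n)+\eta_n .$$

**Remark 1.** If $|f(u)-f(y)|+|G(u)-G(y)|=O(|u-y|)$, then $\eta_n\asymp k/n$. By Lebesgue's differentiation theorem, every $G$ meets its part of this condition at almost every $y$. Moreover,

$$\frac nk\,\rho_n=\int_{-\infty}^y\min\Big\{\frac n{\sqrt k},\frac1G\Big\}dF\ \to\ \int_{-\infty}^y\frac{dF}G . \tag{2}$$

For such $f$ and $G$, and for $K\geq 0$, the term $\eta_n$ is therefore negligible whenever $k=o(n^{2/3})$ or (1) fails. In both cases

$$\Delta_n\asymp k^{-1/2}+\min(1,\rho_n).$$

### 1.2. Asymptotic normality

Let $b_n=\sqrt k\,(\mu_n-f(y))$ be the normalized smoothing bias.

**Corollary 1.** *Under A1–A4,*

$$\sqrt k\,(f_n(y)-\mu_n)\xrightarrow{D}N(0,\sigma^2)\quad\text{if and only if}\quad\rho_n\to0 .$$

*This convergence holds for every sequence $k$ satisfying A4 if and only if (1) holds. If $b_n\to b\in\mathbb R$, then $\sqrt k\,(f_n(y)-f(y))\xrightarrow{D}N(b,\sigma^2)$ if and only if $\rho_n\to0$.*

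**Remark 2.** Under the assumptions of [18], with $k=o(n^{2/3})$, we have $\rho_n=O(k/n)$ and $b_n\to0$. This recovers their limit theorem. Corollary 1 also reaches the mean square optimal order. If $f''(y)$ exists, $K$ is symmetric and $k\sim\ell n^{4/5}$ with $\ell>0$, it applies with

$$b=\frac{\ell^{5/2}\beta^2f''(y)}{8f(y)^2G(y)^2}\int t^2K(t)\,dt .$$

**Corollary 2.** *Assume A1–A4. Suppose that $f''(y)$ exists, that $|G(u)-G(y)|=O(|u-y|)$, and that $K$ is nonnegative and symmetric. Define $\Delta_n^0$ like $\Delta_n$, with $f(y)$ in place of $\mu_n$.*

*(i) If $k=o(n^{2/3})$, then $\Delta_n^0\asymp k^{-1/2}+\min(1,\rho_n)$.*

*(ii) If $k=O(n^{2/3})$, then $\Delta_n^0=O(k^{-1/2}+\rho_n)$. For fixed $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$, the interval with endpoints $f_n(y)(1\pm z\tau/\sqrt k)$, proposed in [18], covers $f(y)$ with probability $1-\alpha+O(k^{-1/2}+\rho_n)$. Under (1), both errors are $O(n^{-1/3})$ when $k\asymp n^{2/3}$.*

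### 1.3. A bound for all estimators

When $\rho_n\to\infty$, the loss of accuracy is a feature of the model. It remains even if $G$ is known and $f$ is known near $y$ up to a constant factor.

**Theorem 2.** *Assume A1–A4 and $\rho_n\to\infty$. There are $c>0$ and d.f.'s $F^{(n)}\ll F$ with the following properties. The ratio $dF^{(n)}/dF$ tends to $1$ uniformly and is constant on a fixed neighborhood of $y$. If $f^{(n)}$ is the corresponding density near $y$ and the truncation d.f. is $G$ in both models, then for large $n$ every estimator $\hat f_n$ satisfies*

$$\mathrm P_F\big(\sqrt k\,|\hat f_n-f(y)|\ge c\sqrt{\rho_n}\big)+\mathrm P_{F^{(n)}}\big(\sqrt k\,|\hat f_n-f^{(n)}(y)|\ge c\sqrt{\rho_n}\big)\ge\tfrac12e^{-1/\beta}.$$

## Application

In both examples we assume A1–A4, $K\ge0$ and the Lipschitz condition of Remark 1.

### 1. Power-type truncation

Suppose that $G/F^\gamma$ is bounded away from $0$ and $\infty$ on $(a_F,y]$ for some $\gamma>0$. Substituting $x=F(u)$ gives

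$$\rho_n\asymp\begin{cases}k/n,&\gamma<1,\\ (k/n)\log n,&\gamma=1,\\ \big(k^{(1+\gamma)/2}/n\big)^{1/\gamma},&\gamma>1.\end{cases}$$

For $\gamma>1$, the first limit in Corollary 1 holds exactly when $k=o(n^{2/(1+\gamma)})$. Thus $k\asymp n^{4/5}$ is allowed exactly when $\gamma<3/2$. For $\gamma>2$ the limit fails even for some $k=o(n^{2/3})$. For every $\gamma>1$, the smallest attainable order of $\Delta_n$ is $n^{-1/(1+2\gamma)}$, reached at $k\asymp n^{2/(1+2\gamma)}$.

### 2. Uniform truncation

Let $T$ be uniform on an interval $[0,t_1]$, as in models of length-biased sampling. Let $a_F=0$, and let $F(u)/u$ have a finite positive limit as $u\downarrow0$. This is the case $\gamma=1$, so (1) fails. The first limit in Corollary 1 holds exactly when $k=o(n/\log n)$. The smallest attainable order of $\Delta_n$ is $(n^{-1}\log n)^{1/3}$.

## Conclusion

Under A1–A4, the single quantity $\rho_n$ decides whether the estimator, centered at $\mu_n$, has the truncation-free normal limit. For nonnegative kernels, $\rho_n$ and $k^{-1/2}$ also determine the order of the approximation error whenever $\eta_n$ is of smaller order than $k^{-1/2}+\min(1,\rho_n)$. In the remaining cases we claim only the inequalities of Theorem 1. All results concern a fixed point $y$.

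## Appendix

We factor $f_n(y)/\mu_n$ into the relative error $D$ of $\bar F_n$ just to the left of $y$ and a local factor $H$. Lemmas 1–4 show that $H$ is nearly normal given the data that determine $D$. Lemmas 5 and 6 measure the effect of $D$.

Put $s=y-2h$, $s'=y+2h$, $\mathcal I=(s,s']$ and

$$\theta=\frac{\sqrt k}{\tau},\qquad D=\frac{\bar F_n(s)}{\bar F(s)} .$$

Let $Z$ be standard normal and independent of everything else. Let $d(X,X')$ denote the Kolmogorov distance between the laws of $X$ and $X'$. Since $F$ is continuous, almost surely the $Y_i$ differ from one another, from $s$ and from all $T_j$.

Let $\mathcal G$ be the $\sigma$-field generated by all $T_i$ and all $Y_i\wedge s$. Then $D$ is $\mathcal G$-measurable. Given $\mathcal G$, the $Y_i$ exceeding $s$ are independent, and $Y_i$ has the law $F$ conditioned on $(T_i\vee s,\infty)$. For $s\le u\le s'$ define the nondecreasing function

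$$A(u)=\sum_{i:Y_i>s}\frac{I(T_i\le u)}{\bar F(T_i\vee s)} .$$

Then $\tilde Q(u):=\mathrm E[Q(u)\mid\mathcal G]=A(u)\bar F(u)$ and $\mathrm EA(u)=nG(u)/\beta$. Given $\mathcal G$, the lifetimes in $\mathcal I$ have mean measure $A(u)f(u)\,du$.

Let $\Omega\in\mathcal G$ be the event

$$\Big|\frac{\beta A(u)}{nG(y)}-1\Big|\le\frac1{20}\qquad\text{for }u=s,s' .$$

By monotonicity, the inequality then holds on all of $[s,s']$. Since $A(u)$ is a sum of $n$ bounded i.i.d. terms, Chebyshev's inequality gives $\mathrm P(\Omega^c)\lesssim1/n$.

For $0\le r\le2h$ let $m(r)=\int_{y-r}^{y+r}Af\,du$, and put

$$\delta=\frac{A(s')-A(s)}n,\qquad \zeta=\frac{|m(h)-k|}{\sqrt k},\qquad \eta^*=\frac kn+\delta+\omega_n(1+\zeta).$$

We have $\mathrm E\delta\le\omega_n/\beta$, $\mathrm Em(h)=k$ and $\operatorname{Var}m(h)\lesssim nh^2\lesssim k$. Hence

$$\mathrm E\eta^*\lesssim\eta_n . \tag{3}$$

The first lemma uses the fact that the jump size of $F_n$ changes only at truncation times (compare He and Yang [7]).

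**Lemma 1.** *On $\Omega$, outside an event of conditional probability $O(k/n)$ given $\mathcal G$, the jump of $F_n$ at each $Y_i\in\mathcal I$ equals*

$$\frac{D}{A(Y_i)}\big\{1+O(\delta n^{-1/2})\big\},$$

*uniformly in $i$.*

**Proof.** Given $\mathcal G$, the process

$$M(u)=\sum_{i:Y_i>s}I(T_i\le u)\Big\{\frac{I(Y_i>u)}{\bar F(u)}-\frac1{\bar F(T_i\vee s)}\Big\},\qquad s\le u\le s',$$

is a sum of independent centered martingales, each with terminal variance $O(h)$. Also $|Q-\tilde Q|\le|M|+1$. By Doob's inequality,

$$\sup_{\mathcal I}|Q-\tilde Q|\le\sqrt n+1 \tag{4}$$

outside an event of conditional probability $O(h)=O(k/n)$. Assume (4). Then both $Q$ and $\tilde Q$ are of order $n$ on $\mathcal I$.

The jump at $Y_i$ is $w(Y_i)$, where $w(u)=\bar F_n(u-)/Q(u)$. Initially $w(s+)=D/A(s)$. When $u$ passes a lifetime, the numerator and the denominator of $w$ are both multiplied by $1-1/Q$, so $w$ is unchanged.

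At a time $t\in\mathcal I$ equal to exactly $j_t\ge1$ of the $T_i$, the function $w$ is multiplied by $1-j_t/Q(t)$, while $1/A$ is multiplied by $1-j_t/\tilde Q(t)$. Therefore

$$w(u)=\frac D{A(u)}\prod_{s<t\le u}\frac{1-j_t/Q(t)}{1-j_t/\tilde Q(t)} .$$

On $\Omega$ we have $j_t/\tilde Q(t)=1-A(t-)/A(t)<1/10$. By (4), the logarithm of the factor at $t$ is $O(j_tn^{-3/2})$. The lemma follows because $\sum_tj_t\le n\delta$. ∎

General bounds of the next kind are given by Roos [13]. We include a direct proof. It uses the inequality $d_{TV}(\mathrm{Bin}(j,p),\mathrm{Poisson}(jp))\le p$ of Barbour and Hall [3].

**Lemma 2.** *On $\Omega$, the conditional law given $\mathcal G$ of the point process of lifetimes in $\mathcal I$ is within total variation distance $O(k/n)$ of the law of a Poisson process on $\mathcal I$ with intensity $Af$.*

**Proof.** The subjects with $T_i\le s<Y_i$ fall in $\mathcal I$ independently, with a common probability $O(h)$ and a common law of location. By the quoted inequality, their points can be replaced at cost $O(h)$ by a Poisson process $\Pi_0$ with mean measure $\nu(du)=A(s)f(u)\,du$.

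A subject with $T_j\in\mathcal I$ contributes an independent process $\Xi_j$ with at most one point. Its mean measure is $g_j\,d\nu$, where

$$g_j(u)=\frac{I(u\ge T_j)}{A(s)\bar F(T_j)}\lesssim\frac1n .$$

Let $\Pi_j$ be an independent Poisson process with the same mean measure. By the Mecke formula and the likelihood ratio formula for Poisson processes, the laws of $\Pi_0+\Xi_j$ and $\Pi_0+\Pi_j$ have densities

$$L_1=1+\int g_j\,d(\Pi_0-\nu),\qquad L_2=e^{-\int g_jd\nu}\prod_{x\in\Pi_0}(1+g_j(x))$$

with respect to the law of $\Pi_0$. Put $\alpha_j=\int g_j^2d\nu\lesssim k/n^2$. Then $\mathrm EL_1^2=\mathrm EL_1L_2=1+\alpha_j$ and $\mathrm EL_2^2=e^{\alpha_j}$. Thus

$$\mathrm E(L_1-L_2)^2=e^{\alpha_j}-1-\alpha_j\le\alpha_j^2,$$

and the two laws are within total variation distance $\alpha_j/2$.

Adding independent processes does not increase this distance. We may therefore replace the $\Xi_j$ by the $\Pi_j$ one at a time. There are at most $n$ replacements, so their total cost is $O(k/n)$. ∎

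Let $v=\tau^2-1$ and $\kappa=4\int K^3-3\tau^2+2$. These are the variance and the third central moment of $2K$ evaluated at a uniform point of $[-1,1]$. The next lemma conditions on the nearest neighbor distance, a classical device for complete data [10, 12].

**Lemma 3.** *On $\Omega$, conditionally on $\mathcal G$ and on an enlarged probability space, there are variables $\Gamma,\xi_1,\dots,\xi_k,J,H$ with the following properties.*

*(a) $\Gamma$ is Gamma$(k,1)$. With $\Gamma^*=(\Gamma-k)/\sqrt k$, the event $B=\{|\Gamma^*|\le\sqrt k/4\}$ has probability at least $1-16/k$.*

*(b) Given $\Gamma$, on $B$, the $\xi_i$ are independent and uniformly bounded. The first $k-1$ are identically distributed, with variance $v+O(\eta^*)$ and third central moment $\kappa+O(\eta^*)$. If $v=0$, they equal $1+O(\eta^*)$ almost surely. The mean of $\xi_k$ is $K(1)+K(-1)+O(\eta^*)$.*

*(c) On $B$, with $S=k^{-1/2}\sum_{i<k}(\xi_i-\mathrm E[\xi_i\mid\Gamma])$,*

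$$H=\frac{1+k^{-1/2}(S+J)}{1+k^{-1/2}\Gamma^*},\qquad J=\frac{\xi_k-1}{\sqrt k}+O\big(\eta^*(1+|\Gamma^*|)\big).$$

*(d) $f_n(y)/\mu_n=DH$ outside an event of probability $O(1/k+k/n)$.*

**Proof.** By Lemma 2, we can couple the lifetimes in $\mathcal I$ with a Poisson process $\Pi$ of intensity $Af$, so that they agree outside an event of probability $O(k/n)$. Extend $\Pi$ with unit intensity outside $\mathcal I$, and extend $m(r)$ accordingly. Let $R$ be the distance from $y$ to the $k$th nearest point of $\Pi$. Then $\Gamma=m(R)$ is Gamma$(k,1)$, and Chebyshev's inequality completes (a).

On $\Omega$, for large $n$,

$$0.9\,\frac kh\le\frac{m(r)-m(r')}{r-r'}\le1.1\,\frac kh\qquad(0\le r'<r\le2h). \tag{5}$$

Hence $h/2\le R<2h$ on $B$.

Given such an $R$, the $k-1$ nearer points, listed in random order as $X_1,\dots,X_{k-1}$, are i.i.d. with density $Af/m(R)$ on $(y-R,y+R)$. Independently of them, the $k$th point $X_k$ equals $y\pm R$ with probabilities proportional to $(Af)(y\pm R)$. Define

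$$\xi_i=\frac{m(R)}{\mu_nR\,A(X_i)}\,K\Big(\frac{y-X_i}R\Big).$$

On $\mathcal I$ we have $A=A(s)(1+O(\delta))$ and $f=f(y)+O(\omega_n)$. Also $\mu_n=f(y)+O(\omega_n)$. It follows that

$$\xi_i=2K\big((y-X_i)/R\big)+O(\eta^*).$$

It also follows that $(y-X_i)/R$ has density $\frac12+O(\eta^*)$ on $(-1,1)$ for $i<k$, and that each value of $X_k$ has probability $\frac12+O(\eta^*)$. If $v=0$, then $2K=1$ almost everywhere on $[-1,1]$. This proves (b).

For $i<k$ the function $A$ cancels in the mean, so $\mathrm E[\xi_i\mid\Gamma]=\mu(R)/\mu_n$ exactly. Write $K_r=r^{-1}K(\cdot/r)$. For $h/2\le r\le2h$,

$$\|K_r-K_h\|_1\lesssim|r-h|/h .$$

Indeed, this holds uniformly for indicators of subintervals of $[-1,1]$, and by A3 the kernel is almost everywhere a mixture of such indicators with respect to a finite signed measure. Since $\int(K_r-K_h)=0$, we obtain from (5)

$$\sqrt k\,|\mu(R)-\mu_n|\lesssim\omega_n\sqrt k\,\frac{|R-h|}h\lesssim\omega_n\frac{|\Gamma-m(h)|}{\sqrt k}\le\omega_n(|\Gamma^*|+\zeta). \tag{6}$$

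Suppose that $B$ occurs, the coupling succeeds and the conclusion of Lemma 1 holds. Then $R_n(y)=R$ and

$$\frac{f_n(y)}{\mu_n}=\frac D\Gamma\sum_{i=1}^k\xi_i\{1+O(\delta n^{-1/2})\}.$$

Define $J$ by writing the sum as $k+\sqrt k\,(S+J)$. By (6), $J$ has the form stated in (c). On the rest of $B$ put $J=(\xi_k-1)/\sqrt k$. Define $H$ by the formula in (c) on $B$, and put $H=1$ off $B$. Then (c) and (d) hold. ∎

**Lemma 4.** $d\big(f_n(y)/\mu_n,\ D(1+Z/\theta)\big)\lesssim k^{-1/2}+\eta_n$.

**Proof.** Work on $\Omega$, conditionally on $\mathcal G$, and put $\epsilon=k^{-1/2}+\eta^*$. We show that

$$\sup_x\big|\mathrm P(\sqrt k\,(H-1)\le x)-\Phi(x/\tau)\big|\lesssim\epsilon . \tag{7}$$

We may assume that $\epsilon$ is below a small fixed constant. By monotonicity it suffices to treat $|x|\le\sqrt k/2$. Put $a=1+x/\sqrt k\in[\frac12,\frac32]$. On $B$, the event in (7) is $\{S+J\le x+a\Gamma^*\}$, and $|J|\lesssim\epsilon(1+|\Gamma^*|)$.

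If $v>0$, the classical Berry–Esseen theorem and Lemma 3(b) give, on $B$ and uniformly in $t$,

$$\mathrm P(S+J\le t\mid\Gamma)=\Phi(t/\sqrt v)+O\big(\epsilon(1+|\Gamma^*|)\big).$$

If $v=0$, then $\mathrm E[(S+J)^2\mid\Gamma]\lesssim\epsilon^2(1+|\Gamma^*|)^2$ on $B$. Hence

$$\big|\mathrm P(S+J\le t\mid\Gamma)-I(t\ge0)\big|\lesssim(1+|\Gamma^*|)^2\min(1,\epsilon^2/t^2).$$

By Stirling's formula, the density of $\Gamma^*$ at $z$ is $O(e^{-z^2/4})$ for $|z|\le\sqrt k/4$. With $t=x+a\Gamma^*$, the expectation of the last bound over $B$ is therefore at most a constant times $\int\min\{1,\epsilon^2/(x+az)^2\}\,dz\lesssim\epsilon$.

In both cases,

$$\mathrm P(\sqrt k\,(H-1)\le x)=\mathrm P(\sqrt v\,Z-a\Gamma^*\le x)+O(\epsilon)=\Phi\Big(\frac x{\sqrt{v+a^2}}\Big)+O(\epsilon),$$

where the second step is the Berry–Esseen theorem for $\Gamma^*$. The variance $v+a^2$ is bounded away from $0$ and $\infty$ and equals $\tau^2+O(|x|/\sqrt k)$. Replacing it by $\tau^2$ thus costs $O(k^{-1/2}x^2e^{-cx^2})$ for some $c>0$. This proves (7).

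Since $D\ge0$ is $\mathcal G$-measurable, the conditional distance between $DH$ and $D(1+Z/\theta)$ is also $O(\epsilon)$. Now apply Lemma 3(d) and take expectations, using (3) and $\mathrm P(\Omega^c)\lesssim 1/n$. ∎

We turn to the factor $D$. Let $\Lambda=-\log\bar F$, let $\psi_t(x)=\min(t,t^2/x)$ with $\psi_t(0)=t$, and put

$$\varrho(t)=\int_{-\infty}^s\psi_t(q(u))\,d\Lambda(u).$$

On $(-\infty,y]$ the function $\bar F$ is bounded away from $0$. In the integral defining $\rho_n$, the part over $(s,y]$ is $O(hk/n)$, while the remaining part is at least $F(s)k/n$. Therefore

$$\varrho(\theta)\asymp\rho_n . \tag{8}$$

**Lemma 5.** *Let $t_0=32/\bar F(y)$. There are absolute constants $c_1,c_2>0$ such that, if $t\ge t_0$ and $\varrho(t)\le1$, then*

$$\mathrm ED^t\ge1+c_1\varrho(t),\qquad \mathrm ED^{2t}\le1+c_2\varrho(t).$$

**Proof.** We use the counting process description of the model [1, 8]. Take the filtration in which all $T_i$ are known from the start and the $Y_i$ are revealed as time passes. The process $\#\{i:Y_i\le u\}$ then has compensator $\int_{-\infty}^uQ\,d\Lambda$.

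For $u\le s$ let $D(u)=\bar F_n(u)e^{\Lambda(u)}$. The bounded process $D(u)^t$ grows at relative rate $t\,d\Lambda$ between lifetimes and is multiplied by $(1-1/Q)^t$ at each lifetime. Hence

$$\mathrm ED(u)^t=1+\int_{-\infty}^u\mathrm E\big[D(x)^t\phi_t(Q(x))\big]\,d\Lambda(x), \tag{9}$$

where $\phi_t(0)=t$ and, for $j\ge1$,

$$\phi_t(j)=t-j\{1-(1-1/j)^t\}=t\int_0^1\{1-(1-x/j)^{t-1}\}\,dx .$$

For $t\ge2$ the last integrand lies between $\frac x4\min(1,t/j)$ and $\min(1,t/j)$. Thus $\psi_t/8\le\phi_t\le\psi_t$. In particular $\mathrm ED(u)^t\ge1$.

*Upper bound.* Fix $u\le s$ and write $q=q(u)$, $Q=Q(u)$. We claim that

$$\mathrm E[D(u)^{2t}\phi_{2t}(Q)]\le9\,\psi_t(q)\,\mathrm ED(u)^{2t}. \tag{10}$$

If $q\le t$, this follows from $\phi_{2t}\le2t$.

Let $q>t$. On $\{Q\ge q/2\}$ we have $\phi_{2t}(Q)\le8\psi_t(q)$. To treat the complement, note that $q(x)\le q/\bar F(y)$ for $x\le u$, because $G$ is nondecreasing. Consequently

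$$1\ge\varrho(t)\ge\Lambda(u)\bar F(y)t^2/q,$$

and so $2t\Lambda(u)\le q/16$. Chernoff's bound for the binomial variable $Q$ gives $\mathrm P(Q<q/2)\le e^{-q/8}$. Since $D(u)\le e^{\Lambda(u)}$, the event $\{Q<q/2\}$ contributes at most

$$2te^{-q/16}\le32t/q\le\psi_t(q).$$

This proves (10). Gronwall's inequality, applied to (9) with exponent $2t$, now yields

$$\mathrm ED(u)^{2t}\le e^{9\varrho(t)}\le\min\{e^9,\ 1+e^9\varrho(t)\}.$$

*Lower bound.* Let $L=4e^9$. By the Cauchy–Schwarz and Markov inequalities, $\mathrm E[D(u)^t;Q>Lq]\le(e^9/L)^{1/2}=\frac12$. Hence

$$\mathrm E[D(u)^t\phi_t(Q)]\ge\frac{\psi_t(Lq)}8\,\mathrm E[D(u)^t;Q\le Lq]\ge\frac{\psi_t(q)}{16L}.$$

Inserting this in (9) completes the proof. ∎

**Lemma 6.** $d(De^{Z/\theta},e^{Z/\theta})\asymp\min(1,\rho_n)$.

**Proof.** Put $U=D^\theta$, $V=\log U\in[-\infty,\infty)$ and $\varrho=\varrho(\theta)$. The distance in question is

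$$d_n=\sup_x|\mathrm E\Phi(x-V)-\Phi(x)|.$$

By (8), it suffices to prove $d_n\asymp\min(1,\varrho)$.

The function $g(x)=e^{-x^2/2}$ has total variation $2$, and $\mathrm Eg(Z+x)=2^{-1/2}e^{-x^2/4}$. Integration by parts gives $\mathrm E(1-e^{-V^2/4})\le2^{3/2}d_n$. Together with the choice $x=0$ in the definition of $d_n$, this gives

$$\mathrm E\min(1,V^2)\lesssim d_n,\qquad |\mathrm E\Phi(V)-\tfrac12|\le d_n . \tag{11}$$

*Case $\varrho\le1$.* For large $n$ we have $\theta\ge t_0$, and Lemma 5 implies

$$c_1\varrho\le\mathrm E(U-1)\le c_2\varrho,\qquad \mathrm E(U-1)^2\le c_2\varrho . \tag{12}$$

Uniformly in $x\in\mathbb R$ and $u\ge0$,

$$|\Phi(x-\log u)-\Phi(x)+\Phi'(x)(u-1)|\lesssim(u-1)^2 .$$

This is Taylor's formula for $|u-1|\le\frac12$, and it follows from the boundedness of $\Phi$ and $\Phi'$ otherwise. Thus $d_n\lesssim\varrho$ by (12).

Conversely, for each $L\ge2$ there is a constant $c(L)$ such that, for all $u\ge0$,

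$$u-1\le\sqrt{2\pi}\,\{\Phi(\log u)-\tfrac12\}+c(L)\min(1,\log^2u)+\frac{(u-1)^2}{L-1}.$$

For $u\le L$ the first two terms suffice, by Taylor's formula at $u=1$. For $u>L$ the last term suffices and the others are nonnegative. Fix $L$ with $c_2/(L-1)\le c_1/2$, put $u=U$ and take expectations. Then (11) and (12) give $c_1\varrho/2\lesssim d_n$.

*Case $\varrho>1$.* Only the lower bound needs proof. Since $G>0$ $F$-almost everywhere, dominated convergence gives $\varrho(t_0)\to0$. By continuity, for large $n$ there is $t\in[t_0,\theta]$ with $\varrho(t)=1$. Choose $a>0$ with $e^a-1=c_1/2$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$c_1\le\mathrm E(D^t-1)\le\frac{c_1}2+\{(1+c_2)\,\mathrm P(t\log D>a)\}^{1/2}.$$

So $\mathrm P(V>a)\ge\mathrm P(t\log D>a)$ is bounded away from zero. By (11), so is $d_n$. ∎

**Proof of Theorem 1(i).** Since $\mu_n/f(y)=1+O(\omega_n)$,

$$\Delta_n=d\big(f_n(y)/\mu_n,\ 1+Z/\theta\big)+O(\omega_n). \tag{13}$$

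We also have $d(1+Z/\theta,e^{Z/\theta})\lesssim1/\theta$. Indeed, for $|z|\le\theta/2$ the number $\theta(e^{z/\theta}-1)$ differs from $z$ by at most $z^2/\theta\le|z|/2$, and the normal tails beyond this range are negligible.

Multiplying two variables by an independent nonnegative factor does not increase $d$. Lemma 4 and (13) therefore give

$$\big|\Delta_n-d(De^{Z/\theta},e^{Z/\theta})\big|\lesssim k^{-1/2}+\eta_n .$$

Both assertions now follow from Lemma 6. ∎

**Proof of Theorem 1(ii).** By part (i), it remains to show $k^{-1/2}\lesssim\Delta_n+\eta_n$. Suppose instead that $\Delta_n+\eta_n=o(k^{-1/2})$ along a subsequence, and restrict attention to it. Part (i) gives $\rho_n\to0$. By (8) and (12), $V':=\sqrt k\log D\to0$ in probability.

For a real random variable $X$, put

$$\chi_X(t)=\mathrm E\big[e^{it\sqrt k\log X};X>0\big].$$

All expansions below are uniform in $|t|\le1$.

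Let $S_0$ be $k^{-1/2}$ times a sum of $k$ or $k-1$ centered i.i.d. variables with variance $v_0$, third moment $\kappa_0$ and bounded fourth moment. Then $\mathrm ES_0^4=O(1)$. Expanding the logarithm on $\{|S_0|\le\sqrt k/4\}$ gives

$$\chi_{1+S_0/\sqrt k}(t)=\mathrm Ee^{itS_0}-\frac{it}{2\sqrt k}\,\mathrm E\big[S_0^2e^{itS_0}\big]+O(1/k).$$

Taylor expansion of the characteristic function of one summand gives

$$\mathrm Ee^{itS_0}=e^{-v_0t^2/2}\Big\{1+\frac{\kappa_0(it)^3}{6\sqrt k}\Big\}+O(1/k),\qquad \mathrm E\big[S_0^2e^{itS_0}\big]=(v_0-v_0^2t^2)e^{-v_0t^2/2}+O(k^{-1/2}).$$

Hence

$$\chi_{1+S_0/\sqrt k}(t)=e^{-v_0t^2/2}\Big\{1+\frac{-3v_0\,it+(\kappa_0-3v_0^2)(it)^3}{6\sqrt k}\Big\}+O(1/k). \tag{14}$$

Now work on $\Omega$, conditionally on $\mathcal G$. If $\eta^*$ is below a small constant, then on $B\cap\{|S|\le\sqrt k/4\}$ Lemma 3(c) gives

$$\sqrt k\log H=\sqrt k\log\Big(1+\frac S{\sqrt k}\Big)+\frac{\xi_k-1}{\sqrt k}-\sqrt k\log\Big(1+\frac{\Gamma^*}{\sqrt k}\Big)+O\Big(\frac{1+|S|}k+\eta^*(1+|\Gamma^*|)\Big).$$

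The excluded event has probability $O(1/k)$.

Given $\Gamma$, the first two terms on the right are independent. By (14) and Lemma 3(b), their conditional characteristic functions depend on $\Gamma$ only through errors $O(1/k+\eta^*)$. For the third term, apply (14) at $-t$ with $v_0=1$ and $\kappa_0=2$. We obtain the conditional expansion

$$\chi_H(t)=e^{-\tau^2t^2/2}\Big\{1+\frac{a_1it+(\kappa-3v^2+1)(it)^3}{6\sqrt k}\Big\}+O(1/k+\eta^*), \tag{15}$$

where the real constant $a_1$ depends only on $K$. If $\eta^*$ is not small, (15) is trivial.

Multiply (15) by $e^{itV'}I(D>0)$ and take expectations, using Lemma 3(d), (3) and $\chi_D(t)\to1$. Then subtract (14) for $S_0=\tau Z$, for which $v_0=\tau^2$ and $\kappa_0=0$. For a real constant $a_2$, the result is

$$e^{\tau^2t^2/2}\big\{\chi_{f_n(y)/\mu_n}(t)-\chi_{1+Z/\theta}(t)\big\}=\chi_D(t)-1+\frac{a_2it+\lambda(it)^3}{6\sqrt k}+o(k^{-1/2}), \tag{16}$$

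where

$$\lambda=\kappa-3v^2+1+3\tau^4=4\int K^3+6\int K^2\ne0 .$$

Let $w$ be a smooth real function supported in $[-1,1]$. Then $g(x)=\int w(t)e^{\tau^2t^2/2+itx}\,dt$ is a Schwartz function. The total variation of $x\mapsto g(\sqrt k\log x)I(x>0)$ is thus finite and independent of $n$. By (13), the integral of the left side of (16) against $w$ is $O(\Delta_n+\omega_n)=o(k^{-1/2})$.

First take $w$ even, nonnegative and nonzero. The polynomial in (16) integrates to zero, and $\int w(t)(1-\cos tx)\,dt\asymp\min(1,x^2)$. Hence

$$\mathrm E\min(1,V'^2)=o(k^{-1/2}).$$

Next take $w$ odd, with $\int tw(t)\,dt=0$ and $\int t^3w(t)\,dt\ne0$. Then $|\int w(t)e^{itx}dt|\lesssim\min(1,x^2)$, so $\int w(\chi_D-1)\,dt=o(k^{-1/2})$. Now (16) forces $\lambda=0$, a contradiction. ∎

**Proof of Corollary 1.** Since $\Phi$ is continuous, the stated convergence in law is equivalent to $\Delta_n\to0$. By Theorem 1(i), this is equivalent to $\rho_n\to0$. The assertion about $b_n$ follows by a deterministic shift.

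If (1) holds, then $\rho_n\le(k/n)\int dF/G\to0$. If (1) fails, then $\int_{-\infty}^ydF/G=\infty$, because $G(y)>0$. In that case $\ell_n=\int_{-\infty}^y\min(\sqrt n,1/G)\,dF$ tends to infinity and is at most $\sqrt n$. The sequence $k=\lceil n/\ell_n\rceil$ satisfies A4, and the identity in (2) gives $\rho_n\ge k\ell_n/n\ge1$ for large $n$. ∎

**Proof of Corollary 2.** We have $\eta_n\lesssim k/n$, and Taylor's formula gives $|\Delta_n^0-\Delta_n|\lesssim|b_n|\lesssim k^{5/2}/n^2$. Both bounds are $O(k^{-1/2})$ if $k=O(n^{2/3})$, and $o(k^{-1/2})$ if $k=o(n^{2/3})$. The claims about $\Delta_n^0$ now follow from Theorem 1.

For large $n$, the interval covers $f(y)$ exactly when

$$-\frac z{1+z/\theta}\le\frac{\sqrt k\,(f_n(y)-f(y))}\sigma\le\frac z{1-z/\theta}.$$

This event has probability $1-\alpha+O(\Delta_n^0+k^{-1/2})$. Under (1) we have $\rho_n=O(k/n)$, which gives the last claim. ∎

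**Proof of Theorem 2.** We use Le Cam's two-point method. Fix $y_0\in(a_F,y)$ and put

$$g(u)=\rho_n^{-1/2}\min\Big\{1,\frac{\sqrt k}{nG(u)}\Big\}I(u\le y_0),\qquad dF^{(n)}=\frac{(1+g)\,dF}{1+\int g\,dF}.$$

Since $0\le g\le\rho_n^{-1/2}\to0$, the ratio $dF^{(n)}/dF$ has the stated properties. Also

$$\int g\,dF=\frac{\rho_n-O(k/n)}{\sqrt{k\rho_n}}\sim\sqrt{\rho_n/k},$$

so $\sqrt k\,(f(y)-f^{(n)}(y))\sim f(y)\sqrt{\rho_n}$.

The likelihood ratio for one observed pair is $(1+g(Y_1))/(1+\mathrm E_Fg(Y_1))$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence, which is at most

$$\mathrm E_Fg(Y_1)^2=\frac1\beta\int g^2G\,dF\le\frac1{\beta n\rho_n}\int_{-\infty}^{y_0}\min\Big\{\sqrt k,\frac k{nG}\Big\}dF\le\frac1{\beta n}.$$

For the whole sample, the Kullback–Leibler divergence is thus at most $1/\beta$. The Bretagnolle–Huber inequality [15, Lemma 2.6] states that $P(E)+P'(E^c)\ge\frac12\exp\{-\mathrm{KL}(P',P)\}$ for all probability measures $P,P'$ and events $E$. Apply it to the event that $\hat f_n$ is closer to $f^{(n)}(y)$ than to $f(y)$. This proves the theorem with $c=f(y)/3$. ∎

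## References

1. Andersen P.K., Borgan Ø., Gill R.D. and Keiding N. *Statistical Models Based on Counting Processes.* Springer, New York (1993).
2. Asghari P., Fakoor V. and Sarmad M., A Berry-Esseen type bound in kernel density estimation for a random left-truncation model, *Commun. Stat. Appl. Methods* **21**: 115–124 (2014).
3. Barbour A.D. and Hall P., On the rate of Poisson convergence, *Math. Proc. Cambridge Philos. Soc.* **95**: 473–480 (1984).
4. Berlinet A. and Servien R., Necessary and sufficient condition for the existence of a limit distribution of the nearest-neighbour density estimator, *J. Nonparametr. Stat.* **23**: 633–643 (2011).
5. Biau G., Chazal F., Cohen-Steiner D., Devroye L. and Rodríguez C., A weighted k-nearest neighbor density estimate for geometric inference, *Electron. J. Stat.* **5**: 204–237 (2011).
6. Hall P. *Rates of Convergence in the Central Limit Theorem.* Pitman, Boston (1982).
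7. He S. and Yang G.L., Estimation of the truncation probability in the random truncation model, *Ann. Statist.* **26**: 1011–1027 (1998).
8. Keiding N. and Gill R.D., Random truncation models and Markov processes, *Ann. Statist.* **18**: 582–602 (1990).
9. Lynden-Bell D., A method of allowing for known observational selection in small samples applied to 3CR quasars, *Mon. Not. R. Astron. Soc.* **155**: 95–118 (1971).
10. Mack Y.P. and Rosenblatt M., Multivariate k-nearest neighbor density estimates, *J. Multivariate Anal.* **9**: 1–15 (1979).
11. Mielniczuk J., Some asymptotic properties of kernel estimators of a density function in case of censored data, *Ann. Statist.* **14**: 766–773 (1986).
12. Moore D.S. and Yackel J.W., Large sample properties of nearest neighbor density function estimators. In: Gupta S.S. and Moore D.S. (eds.), *Statistical Decision Theory and Related Topics II*, Academic Press, New York, 269–279 (1977).
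13. Roos B., Refined total variation bounds in the multivariate and compound Poisson approximation, arXiv:1509.04167 (2015).
14. Stute W. and Wang J.-L., The central limit theorem under random truncation, *Bernoulli* **14**: 604–622 (2008).
15. Tsybakov A.B. *Introduction to Nonparametric Estimation.* Springer, New York (2009).
16. Weißbach R., Poniatowski W. and Krämer W., Nearest neighbor hazard estimation with left-truncated duration data, *AStA Adv. Stat. Anal.* **97**: 33–47 (2013).
17. Woodroofe M., Estimating a distribution function with truncated data, *Ann. Statist.* **13**: 163–177 (1985).
18. Zamini R., Fakoor V. and Sarmad M., Asymptotic behaviors of nearest neighbor kernel density estimator in left-truncated data, *J. Sci. Islam. Repub. Iran* **25**(1): 57–67 (2014).
19. Zhou Y., Asymptotic representations for kernel density and hazard function estimators with left truncation, *Statist. Sinica* **9**: 521–533 (1999).
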